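\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Moments Can a Winning Die Share with the Standard Die?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$-sided dice whose faces lie in $\{1,\dots,n\}$ and sum to $n(n+1)/2$. For $n\ge4$, Hulko and Whitmeyer showed that every nonstandard die loses to a die that is nearly standard. We determine how far this can be pushed when nearness is measured by moments. Let $\delta(n)$ be the largest $d$ such that every nonstandard die loses to some die whose first $d$ moments equal those of the standard die. Put $p=3$ if $3$ divides $n$, and $p=5$ otherwise. We prove that $\delta(n)=(p-1)\log_p n+O(1)$, and that
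\[
\delta(n)=(p-1)\lfloor\log_p n\rfloor-1
\]
for every sufficiently large $n$ that is not within $n^{9/10}$ of a power of $p$. For these $n$ we also find all the dice that cannot be beaten once one more moment is required. There are $2$, $5$ or $12$ of them, counting the standard die.
\end{abstract}

\newpage
\section{Introduction}
\setlength{\epigraphwidth}{3.2in}
\epigraph{The very dice obey him,\\ And in our sports my better cunning faints\\ Under his chance.}{William Shakespeare,\\ Antony and Cleopatra}

One die can beat another even though the two have the same mean, and the relation of beating can run in cycles. Gardner \cite{gardner} made such nontransitive dice widely known. Much of the recent work on them concerns dice drawn at random; see \cite{conrey}, \cite{polymath} and \cite{ch}.

A second line of work lets the players design their dice. Each writes $n$ numbers from $\{1,\dots,n\}$, with total $n(n+1)/2$, on the faces of a die, and the higher roll wins. Finkelstein and Thorp \cite{ft} showed that the standard die, with faces $1,\dots,n$, ties every opponent, while for $n\ge4$ every other die can be beaten. This also follows from the work of De Schuymer, De Meyer and De Baets \cite{ddd}. The only pure Nash equilibrium is therefore a pair of standard dice.

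In this paper the winning die has to pass an inspection: its first $d$ moments must be exactly those of the standard die. Let $\delta(n)$ be the largest $d$ for which every nonstandard die can still be beaten. By the pigeonhole principle, some nonstandard dice pass the inspection even when $d$ is of order $\sqrt{n/\log n}$. Nevertheless $\delta(n)$ is only logarithmic, and its rate of growth depends on $n$ modulo $3$. We prove that
\[
\delta(n)=\begin{cases}2\lfloor\log_3 n\rfloor-1&\text{if }3\mid n,\\[2pt] 4\lfloor\log_5 n\rfloor-1&\text{if }3\nmid n,\end{cases}
\]
provided that $n$ is large and is not within $n^{9/10}$ of a power of $3$ (in the first case) or of $5$ (in the second). The excluded integers have density zero, and for them the formula holds up to a bounded additive error. In the game where one of the two players is inspected, the pure equilibrium is unique exactly when $d\le\delta(n)$.

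Our starting point is the paper of Hulko and Whitmeyer \cite{hw}. Their Corollary 1 says that, for $n\ge4$, every nonstandard die loses to a \emph{one-step} die, obtained from the standard die by moving a single pip. A nonstandard one-step die never has the standard variance, so this gives only $\delta(n)\ge1$, as do \cite{ft} and \cite{ddd}. We know of no earlier improvement. Our upper bound comes from explicit periodic dice. The lower bound, which is most of the work, shows that these dice are the first obstruction and constructs dice that beat them for as long as arithmetic allows.

The problem also belongs to the study of equal sums of like powers, or of integer polynomials with a multiple zero at $1$. Such a zero forces congruences on the coefficients, and forces cyclotomic factors when the coefficients are small; see Boyd \cite{boyd}, Borwein and Mossinghoff \cite{bm}, and \cite[Proposition 4.3]{bgpw}. Our upper bound applies this known mechanism, in the form of Fleck's congruence. In the other direction, Freiman and Litsyn \cite{fl} count $\pm1$ polynomials with a zero of fixed order at $1$, and Kuperberg, Lovett and Peled \cite{klp} give a general existence theorem for sets with prescribed averages. The symmetry hypothesis of \cite{klp} fails here, so we round real solutions directly. The rounding borrows the vertex argument of Beck and Fiala \cite{bf} and the idea of an absorbing reserve \cite{rrs}. We also use a product familiar from Atkinson's work \cite{atkinson} on the Erd\H{o}s--Szekeres problem.

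\section{The Basic Game}

Write $[n]=\{1,\dots,n\}$. A \textbf{die} is a multiset $A=[a_1,\dots,a_n]$ of elements of $[n]$ with sum $n(n+1)/2$. Let $\D_n$ be the set of dice and let $S_n=[1,2,\dots,n]$ be the \textbf{standard} die. For $d\ge1$ put
\[
\D_n^d=\Big\{A\in\D_n:\ \sum_{i=1}^n a_i^j=\sum_{v=1}^n v^j\ \text{ for }1\le j\le d\Big\}.
\]
Thus $\D_n=\D_n^1\supseteq\D_n^2\supseteq\cdots$. The \textbf{margin} of $A$ against $B$ is $M(A,B)=\sum_{i,j}\sgn(a_i-b_j)$. We say that $A$ \textbf{beats} $B$ if the margin is positive, and \textbf{ties} $B$ if it is zero.

\begin{example}
The die $A=[1,1,4,5,5,6,6]$ has sum $28$ and sum of squares $140$, so it lies in $\D_7^2$. It beats $B=[1,2,4,4,4,6,7]$ with margin $2$.
\end{example}

Let $x^A_v$ be the number of faces of $A$ equal to $v$, minus $1$. We identify a vector $x\in\R^n$ with the polynomial $x(z)=\sum_v x_vz^v$, and define
\[
\Lambda_m=\Big\{x\in\Z^n:\ \sum_v x_vv^j=0\ \text{ for }0\le j<m\Big\}.
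\]
An integer vector lies in $\Lambda_m$ if and only if $(1-z)^m$ divides it in $\Z[z]$. For $m\ge2$, the map $A\mapsto x^A$ is a bijection from $\D_n^{m-1}$ to the set of vectors in $\Lambda_m$ whose entries are all at least $-1$.

For a die $B$ put $h^B_v=x^B_1+\dots+x^B_v$ and $w^B_v=h^B_{v-1}+h^B_v$. The conditions on the number of faces and on their sum read
\begin{equation}\label{eq:h}
h^B_0=h^B_n=0,\qquad \sum_{v=1}^n h^B_v=0 .
\end{equation}
The function $u\mapsto\sum_{v\in[n]}\sgn(u-v)=2u-n-1$ has sum zero on $[n]$ and is orthogonal to $x^A$ and $x^B$. Hence
\begin{equation}\label{eq:margin}
M(A,B)=\sum_{u,v}x^A_ux^B_v\sgn(u-v)=\ip{x^A}{w^B}.
\end{equation}

\subsection{The Game}

Fix $n\ge5$ and $d\ge1$. Amy chooses $A\in\D_n^d$ and, at the same time, Bob chooses $B\in\D_n$. The higher roll wins and a fair coin settles equal rolls, so Amy wins with probability $\frac12+M(A,B)/(2n^2)$. Each player maximizes his or her chance of winning.

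Call a die \textbf{$d$-safe} if no die in $\D_n^d$ beats it. By \eqref{eq:margin}, either player can secure $\frac12$ with $S_n$. So $(A,B)$ is an equilibrium exactly when $A$ is $1$-safe and $B$ is $d$-safe. The only $1$-safe die is $S_n$ \cite{ft,hw}. The pure equilibria are therefore the pairs $(S_n,B)$ with $B$ a $d$-safe die, and $\delta(n)$ is the largest $d$ for which $S_n$ is the only $d$-safe die.

From now on,
\[
p=3\ \text{ if }3\mid n,\qquad p=5\ \text{ if }3\nmid n .
\]

\begin{theorem}\label{thm}
We have $\delta(n)=(p-1)\log_p n+O(1)$. Moreover, if $n$ is sufficiently large and
\begin{equation}\label{eq:range}
p^k+n^{9/10}\le n\le p^{k+1}-p
\end{equation}
for an integer $k$, then $\delta(n)=(p-1)k-1$.
\end{theorem}

The upper bound is Proposition \ref{prop:upper} and the lower bound is Proposition \ref{prop:lower}. Each applies with some $k=\log_pn+O(1)$, and under \eqref{eq:range} they apply with the same $k$. Together they prove the theorem.

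\subsection{Dice That Cannot Be Beaten}

Call a die $B$ \textbf{periodic} if $h^B$ is the restriction of a function on $\Z$ with period $p$ and mean zero. Then $w^B$ is also the restriction of such a function. A periodic die repeats the pattern of one $p$-sided die on the blocks $\{1,\dots,p\}$, $\{p+1,\dots,2p\}$, and so on, stopping at $n$.

Let $r$ be the remainder of $n$ modulo $p$. By \eqref{eq:h}, repeating a $p$-sided die gives an $n$-sided die exactly when $h_r=0$ and $h_1+\dots+h_r=0$. This says that the pattern is an $r$-sided die followed by a shifted $(p-r)$-sided die. So there are $|\D_r|\,|\D_{p-r}|$ periodic dice. Listing the small dice gives
\begin{equation}\label{eq:count}
|\D_0|=|\D_1|=|\D_2|=1,\quad |\D_3|=2,\quad |\D_4|=5,\quad |\D_5|=12 .
\end{equation}
In particular, there is always a nonstandard periodic die.

\begin{example}
The following dice are periodic:
\[
\begin{array}{ll}
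{[2,2,2,\ 5,5,5,\ 8,8,8,\ \dots]}&\text{if }3\mid n,\\
{[1,2,4,4,4,\ 6,7,9,9,9,\ \dots]}&\text{if }3\nmid n\text{ and }n\equiv0,1,2\pmod5,\\
{[2,2,2,4,5,\ 7,7,7,9,10,\ \dots]}&\text{if }3\nmid n\text{ and }n\equiv3,4\pmod5.
\end{array}
\]
\end{example}

\begin{proposition}\label{prop:upper}
If $5\le n\le p^{k+1}-p$, then every periodic die ties every die in $\D_n^{(p-1)k}$. Consequently $\delta(n)\le(p-1)k-1$.
\end{proposition}

\begin{proof}
Since $p$ is prime, $(1-z)^{p-1}=1+z+\dots+z^{p-1}+pg(z)$ for some $g\in\Z[z]$. Therefore
\[
(1-z)^{(p-1)k+1}\equiv p^k(1-z)g(z)^k\pmod{z^p-1}.
\]
Let $A\in\D_n^{(p-1)k}$, and for $1\le s\le p$ let $X_s$ be the sum of $x^A_v$ over $v\equiv s\pmod p$. The left side above divides $x^A(z)$, so $p^k$ divides each $X_s$. Also $X_s\ge-\lceil n/p\rceil>-p^k$, so $X_s\ge0$. The $X_s$ sum to zero, and hence they all vanish. If $B$ is periodic, \eqref{eq:margin} gives $M(A,B)=\sum_sX_sw^B_s=0$.
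\end{proof}

\subsection{Constructing Winning Dice}

\begin{proposition}\label{prop:lower}
Let $n$ be sufficiently large, and let $k$ be the largest integer with $p^k\le n-n^{9/10}$. Then every nonstandard die is beaten by a die in $\D_n^{(p-1)k-1}$.
\end{proposition}

We first show that if $B$ is $(m-1)$-safe, then $w^B$ is orthogonal to all short vectors of $\Lambda_m$. We then describe the vectors with this property, and show how to replace a suitable vector of $\Lambda_m$ by a die with the same inner products against them. These tools reduce the problem to periodic dice and then beat those.

Throughout this subsection $n$ is sufficiently large, $k$ is as in the proposition, and implied constants are absolute. Fix
\[
m\in\{(p-1)k,\ (p-1)k+1\},\qquad \Lambda=\Lambda_m .
\]
The second value of $m$ is needed only for Corollary \ref{cor}. Put
\[
t=\lceil(\log n)^4\rceil,\qquad J=\lfloor n/(2t)\rfloor,\qquad H_0=\lceil n^{0.895}\rceil,\qquad H=2t^2H_0 .
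\]
Note that $m=O(\log n)$, and that $t^CH=o(n^{9/10})$ for every fixed $C$.

A \textbf{trade} is a nonzero vector of $\Lambda$ with entries in $\{0,\pm1\}$. A trade and its negative both represent dice in $\D_n^{m-1}$. Let $e_v$ denote the $v$th unit vector.

\begin{lemma}\label{lem:trades}
\begin{enumerate}
\item[(a)] Every set of $t$ points of $[n]$ contains the support of a trade.
\item[(b)] For each $v\in[n]$ there are $\{0,\pm1\}$-vectors $\sigma_{v,1},\dots,\sigma_{v,J}$, called the \textbf{substitutes} for $v$, with the following properties. Each has fewer than $t$ nonzero entries, each $e_v-\sigma_{v,j}$ is a trade, and each point of $[n]$ lies in fewer than $t$ of the $J$ supports.
\item[(c)] The terms of any list of at most $J/t^2$ points, with repetitions allowed, can be assigned substitutes with pairwise disjoint supports.
\item[(d)] Every $y\in\Lambda$ with $\|y\|_1\le J/t^2$ is a sum of trades.
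\end{enumerate}
\end{lemma}

\begin{proof}
(a) The list of power sums of orders $0,\dots,m-1$ of a subset of $[n]$ takes at most $(n^m+1)^m<2^t$ values. So two different subsets of the given set have the same list. Subtract their indicator vectors.

(b) Take a trade supported in $[t]$ and divide it by its lowest term. This gives a multiple $P(z)=1+\sum_{0<a<t}\varepsilon_az^a$ of $(1-z)^m$ with $\varepsilon_a\in\{0,\pm1\}$. Define $e_v-\sigma_{v,j}$ to be $z^vP(z^j)$ if $v\le n/2$, and $z^vP(z^{-j})$ otherwise. All exponents lie in $[n]$, so this is a trade. A point $u$ can lie in the support of $\sigma_{v,j}$ only if $|u-v|=aj$ for some $0<a<t$, and each $a$ determines at most one $j$.

(c) Choose the substitutes in turn. At each stage fewer than $J/t$ points have been used, and by (b) they rule out fewer than $J$ choices.

(d) Write $y$ as a sum of $\|y\|_1$ terms $\varepsilon_ie_{v_i}$ with $\varepsilon_i=\pm1$, and choose disjoint substitutes $\sigma_i$ by (c). Then
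\[
y=\sum_i\varepsilon_i(e_{v_i}-\sigma_i)+\sum_i\varepsilon_i\sigma_i .
\]
The last sum lies in $\Lambda$ and has entries in $\{0,\pm1\}$, so it is a trade or zero.
\end{proof}

For $K\ge t$, let $W(K)$ be the real span of $\{y\in\Lambda:\|y\|_1\le K\}$. It contains the trades in parts (a) and (b). Put $W_0=W(H_0)$ and $W=W(H)$. Distances are taken in the $\ell_1$ norm. By duality, for any subspace $U$ of $\R^n$,
\begin{equation}\label{eq:dual}
\dist(u,U)=\max\{\ip uw:\ w\in U^\perp,\ \|w\|_\infty\le1\}.
\end{equation}

Fix a maximal set $T\subseteq[n]$ that contains the support of no trade. By Lemma \ref{lem:trades}(a), $|T|<t$. The next lemma turns a real approximation into an integer one.

\begin{lemma}\label{lem:lift}
Let $K\ge t$ and $u\in\Z^n$, with $\dist(u,W(K))\le2K$. Then there is an integer vector $u'$ supported in $T$ such that $u-u'\in\Lambda\cap W(K)$ and $\|u'\|_1\le2t^2K$.
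\end{lemma}

\begin{proof}
For $v\notin T$, some trade is supported in $T\cup\{v\}$, and it must involve $v$. Changing its sign if necessary, write it as $e_v-\rho e_v$ with $\rho e_v$ supported in $T$. For $v\in T$ put $\rho e_v=e_v$. This defines a linear map $\rho:\R^n\to\R^T$ with $\|\rho y\|_1\le t\|y\|_1$. For integer $y$ we have $y-\rho y\in\Lambda\cap W(K)$.

The space $\rho(W(K))$ is spanned by fewer than $t$ vectors $\rho b_i$ with $b_i\in\Lambda$ and $\|b_i\|_1\le K$. Each $\rho b_i$ lies in $\Lambda\cap W(K)$ and has norm at most $tK$. By hypothesis,
\[
\rho u=\rho y+\sum_i\lambda_i\,\rho b_i
\]
for some real $\lambda_i$ and some real vector $y$ with $\|y\|_1\le2K$. Take $u'=\rho u-\sum_i\lfloor\lambda_i\rfloor\rho b_i$. Its norm is at most $2tK+t^2K\le2t^2K$.
\end{proof}

We will use Markov's inequality: a real polynomial $\pi$ of degree less than $t$, with $\max_{[1,n]}|\pi|=\mu$, satisfies $|\pi'|\le2t^2\mu/(n-1)$ on $[1,n]$. Suppose that $|\pi|\le1$ at the points of $[n]$ in one residue class modulo $60$. Then $\mu\le1+120t^2\mu/(n-1)$, and so
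\begin{equation}\label{eq:markov}
|\pi|\le2\quad\text{and}\quad|\pi'|\le5t^2/n\qquad\text{on }[1,n].
\end{equation}

Let $E$ be the set of roots of unity whose order is between $2$ and $p$ inclusive. They are all $60$th roots of unity.

\begin{lemma}\label{lem:structure}
Every $w\in W^\perp$ has the form
\[
w_v=\pi(v)+\psi(v),\qquad \psi(v)=\sum_{\zeta\in E}c_\zeta\zeta^v,
\]
where $\pi$ is a real polynomial of degree less than $m$ and $c_{\bar\zeta}=\overline{c_\zeta}$. Consequently
\begin{equation}\label{eq:pair}
\ip uw=\sum_{\zeta\in E}c_\zeta u(\zeta)\qquad\text{for all }u\in\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $V(z)=\prod_{0\le a<b\le p}(1-z^{b-a})$. For $|z|=1$, $|V(z)|$ is the modulus of the Vandermonde determinant of $1,z,\dots,z^p$. Hadamard's inequality bounds it by $(p+1)^{(p+1)/2}$. The zero of $V$ at $1$ has order $p(p+1)/2$, so
\[
y=V^{\lceil 2m/(p(p+1))\rceil}
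\]
is a multiple of $(1-z)^m$. Its degree is $O(\log n)$ and its roots lie in $E\cup\{1\}$. On the unit circle,
\[
|y|=O\big((p+1)^{m/p}\big)=O(n^{\theta}),\qquad\text{where }\theta=\tfrac{p-1}{p}\log_p(p+1)<0.891
\]
for both $p=3$ and $p=5$. The same bound holds for each coefficient, so $\|y\|_1\le H_0$.

Let $w\in W_0^\perp$. It is orthogonal to every shift of $y$ supported in $[n]$, so it satisfies the linear recurrence with characteristic polynomial $y$. Thus
\begin{equation}\label{eq:exp}
w_v=\sum_{\zeta\in E\cup\{1\}}\pi_\zeta(v)\zeta^v,\qquad \deg\pi_\zeta<t .
\end{equation}
On each residue class modulo $60$, $w$ agrees with a real polynomial of degree less than $t$. By \eqref{eq:markov}, $|w_{v+60}-w_v|\le300t^2\|w\|_\infty/n$.

Now consider the vectors
\[
u^{(a)}=z^a(1-z)^{m-1}(1-z^{60})\in\Lambda,\qquad 1\le a\le n-m-59 .
\]
We have $2^{m-1}\le2^{(p-1)k}\le n^{1.73}$. The bound on $w_{v+60}-w_v$ and \eqref{eq:dual} give
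\[
\dist(u^{(a)},W_0)\le 2^{m-1}\cdot300t^2/n\le H_0 .
\]
By Lemma \ref{lem:lift} with $K=H_0$, $u^{(a)}$ is the sum of a vector of $W_0$ and a vector of $\Lambda$ of norm at most $H$. Hence $u^{(a)}\in W$.

A vector $w\in W^\perp$ therefore also satisfies the recurrence with characteristic polynomial $(1-z)^{m-1}(1-z^{60})$. So it is a polynomial of degree less than $m$ plus a function of period $60$. It has the form \eqref{eq:exp} as well, since $W^\perp\subseteq W_0^\perp$. The functions $v^j\zeta^v$ with $0\le j<t$ and $\zeta^{60}=1$ are linearly independent on $[n]$, because $n\ge60t$. Comparing the two expressions gives the stated form, and comparing with the complex conjugate gives the reality conditions. Finally, $\pi$ is orthogonal to $\Lambda$, which gives \eqref{eq:pair}.
\end{proof}

The next lemma produces dice. The vector $u$ in it may have very large negative entries. What matters is the periodic vector $f$ obtained by spreading $u$ over $[n]$.

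\begin{lemma}\label{lem:round}
Let $u\in\Lambda$, and define the real vector $f$ by
\[
f_v=\frac1n\sum_{\zeta\in E}u(\zeta)\zeta^{-v}.
\]
If $-1+n^{-1/10}\le f_v\le4$ for all $v$, then there is a die $A\in\D_n^{m-1}$ with $x^A-u\in W$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\dist(u-f,W)=O(t^2)$.} Let $w\in W^\perp$ with $\|w\|_\infty\le1$, and write $w=\pi+\psi$ as in Lemma \ref{lem:structure}. Apply \eqref{eq:markov} to $\pi+\psi(1)$ and the class of $1$. This gives $|\pi+\psi(1)|\le2$ and $|\pi'|\le5t^2/n$. Then $|\psi-\psi(1)|\le3$, and since $\psi$ has mean zero, both $\psi$ and $\pi$ are $O(1)$.

The vector $f$ is bounded, with period $60$ and mean zero over a period, so its partial sums are bounded. Summation by parts gives $\ip f\pi=O(t^2)$. The product $f_v\psi(v)$ is bounded and has period $60$. By \eqref{eq:pair}, its mean over a period is $\ip uw/n$. Hence $\ip f\psi=\ip uw+O(1)$. Thus $\ip{u-f}{w}=O(t^2)$, and \eqref{eq:dual} proves the claim.

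\emph{Step 2: setting aside a reserve.} By Lemma \ref{lem:trades}(c), we can choose $2t^2H$ substitutes for each point of $T$, with all their supports disjoint. Let $R$ be the union of these supports, so that $|R|\le2t^4H$.

For $v\in R$, at most $t|R|\le J/2$ of the substitutes for $v$ meet $R$. Let $\bar\sigma_v$ be the average of the others. It vanishes on $R$, and $\|\bar\sigma_v\|_\infty\le2t/J$. Put
\[
f'=f-\sum_{v\in R}f_v\,(e_v-\bar\sigma_v).
\]
Then $f'-f\in W$, and $f'$ vanishes on $R$. For $v\notin R$,
\[
|f'_v-f_v|\le 8t|R|/J=O(t^6H/n)\le n^{-1/10}.
\]
So every entry of $f'$ is at least $-1$.

\emph{Step 3: rounding.} Let $g$ be a vertex of the nonempty bounded polytope
\[
\{g\in f'+W:\ \lfloor f'_v\rfloor\le g_v\le\lceil f'_v\rceil\ \text{ for all }v\}.
\]
It has fewer than $t$ noninteger entries. Indeed, $t$ such entries would support a trade lying in $W$, and we could move $g$ a little in both directions along it. Let $x'_v=\lfloor g_v\rfloor$. The integer vector $x'$ has entries at least $-1$ and vanishes on $R$. By Step 1,
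\[
\dist(u-x',W)\le\dist(u-f,W)+t\le2H .
\]

\emph{Step 4: absorbing the error.} Lemma \ref{lem:lift} with $K=H$ gives an integer vector $u'$, supported in $T$, with $u-x'-u'\in\Lambda\cap W$ and $\|u'\|_1\le2t^2H$. For each $s\in T$, take $|u'_s|$ of the substitutes reserved for $s$ and multiply them by $\sgn u'_s$. Let $x''$ be the sum of all these vectors. It is a $\{0,\pm1\}$-vector supported in $R$, and $u'-x''\in\Lambda\cap W$.

The vector $x=x'+x''$ has entries at least $-1$, and $u-x\in\Lambda\cap W$. In particular $x\in\Lambda$, so $x=x^A$ for a die $A\in\D_n^{m-1}$.
\end{proof}

\begin{lemma}\label{lem:periodic}
If $B$ is $(m-1)$-safe, then $w^B\in W^\perp$ and $B$ is periodic.
\end{lemma}

\begin{proof}
Write $x,h,w$ for $x^B,h^B,w^B$. Neither a trade nor its negative beats $B$, so $w$ is orthogonal to every trade. As $H\le J/t^2$, Lemma \ref{lem:trades}(d) gives $w\in W^\perp$. Write $w=\pi+\psi$ as in Lemma \ref{lem:structure}.

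\emph{Roots of order $4$ do not occur in $\psi$.} This needs proof only when $p=5$. Let $u=\pm z^s(1-z)^m(1-z^{30})$ with $s\in\{1,2\}$. Then $u\in\Lambda$, and $u$ vanishes on $E\setminus\{i,-i\}$. Also
\[
|u(\pm i)|=2^{m/2+1}=O(4^k)=o(n).
\]
So Lemma \ref{lem:round} applies, and gives a die in $\D_n^{m-1}$ whose margin against $B$ is $\ip uw=2\operatorname{Re}(c_iu(i))$. This is nonpositive for both signs and both values of $s$. Hence $c_i=c_{-i}=0$. Thus $\psi$ involves only roots of orders $2$, $3$ and $5$, and has period $30$.

\emph{The polynomial $\pi$ has degree at most $1$.} We have $\|x\|_1\le2n$ and
\begin{equation}\label{eq:diff}
x_v+x_{v+1}=w_{v+1}-w_v\qquad(1\le v<n).
\end{equation}
For $1\le v\le n-30$, the polynomial $\pi(v+30)-\pi(v)$ equals the integer $w_{v+30}-w_v$. By \eqref{eq:diff}, the absolute values of these integers sum to at most $120n$. At least $n/2-30$ of them therefore lie in $[-240,240]$. Some value is taken more than $m$ times, so $\pi(v+30)-\pi(v)$ is constant.

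\emph{The vector $x$ has period $30$.} Solving the recurrence \eqref{eq:diff} now gives
\[
x_v=\alpha+\beta v(-1)^v+\varphi_2(v)+\varphi_3(v)+\varphi_5(v).
\]
Here $\alpha,\beta$ are real, each $\varphi_q$ is real with period $q$ and mean zero, and $\varphi_5=0$ if $p=3$. On a residue class modulo $30$, the entries of $x$ form an arithmetic progression of integers with difference $\pm30\beta$. If $\beta\ne0$, then $\|x\|_1$ would be at least a constant times $n^2$. So $\beta=0$ and $x$ has period $30$. Since $\|x\|_1\le2n$, its entries are $O(1)$. Now $30\alpha$ is an integer and $0=\sum_vx_v=n\alpha+O(1)$, so $\alpha=0$.

\emph{Only one period occurs.} By the Chinese remainder theorem, any two values of $\varphi_q$ differ by an integer. Since its mean is zero, $q\varphi_q$ is integer-valued. The sum $\varphi_2+\varphi_3+\varphi_5$ is integer-valued and $2,3,5$ are pairwise coprime, so each $\varphi_q$ is integer-valued. A nonzero $\varphi_q$ thus has minimum at most $-1$. By the Chinese remainder theorem again,
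\[
\min\varphi_2+\min\varphi_3+\min\varphi_5=\min_vx_v\ge-1 .
\]
So at most one $\varphi_q$ is nonzero.

If all three vanish, then $B=S_n$, which is periodic. Otherwise $x=\varphi_q\neq0$ for one $q$, and $h$ is nonzero, bounded and of period $q$. Its sum over a period is an integer, which must be zero by \eqref{eq:h} because $n$ is large. As $h_0=0$, this excludes $q=2$. If $q=3$, then $h_1=-h_2\ne0$, so $h_n=0$ forces $3\mid n$, and $p=3$. The case $q=5$ arises only if $p=5$. So $q=p$ and $B$ is periodic.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $m=(p-1)k$, and suppose that a nonstandard die $B$ is $(m-1)$-safe. By Lemma \ref{lem:periodic}, $w=w^B$ lies in $W^\perp$ and has period $p$, with mean zero over a period. It is nonzero, since $w=0$ and $h^B_0=0$ would give $h^B=0$. Choose $s\in[p]$ with $w_s>0$, and put
\[
u=z^s\prod_{a=1}^{p-1}\big(1-z^{60a/p}\big)^k\in\Lambda .
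\]
The integer $60/p$ is prime to $p$, so $u(\zeta)=p^k\zeta^s$ when $\zeta$ has order $p$. The order of every other $\zeta\in E$ divides $60/p$, so $u$ vanishes there. The vector $f$ of Lemma \ref{lem:round} is therefore
\[
f_v=\begin{cases}(p-1)p^k/n&\text{if }v\equiv s\pmod p,\\ -p^k/n&\text{otherwise.}\end{cases}
\]
Since $p^k\le n-n^{9/10}$, that lemma gives a die $A\in\D_n^{m-1}$ with $x^A-u\in W$. Write $w_v=\sum_\zeta c_\zeta\zeta^v$, where $\zeta$ runs over the roots of order $p$. Then
\[
M(A,B)=\ip{x^A}{w}=\ip uw=p^k\sum_\zeta c_\zeta\zeta^s=p^kw_s>0 .
\]
So $A$ beats $B$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{thm}. The same lemmas give every pure equilibrium at the first value of $d$ for which uniqueness fails.

\begin{corollary}\label{cor}
Let $n$ be sufficiently large and satisfy \eqref{eq:range}. Suppose that Amy chooses from $\D_n^d$ and Bob chooses from $\D_n$. If $d<(p-1)k$, the only pure equilibrium is $(S_n,S_n)$. If $d=(p-1)k$, the pure equilibria are exactly the pairs $(S_n,B)$ with $B$ periodic. Their number is $2$ when $3\mid n$. When $3\nmid n$, it is $12$, $5$ or $2$ according as $n\equiv0$, $\pm1$ or $\pm2\pmod5$.
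\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm}. Periodic dice are $(p-1)k$-safe by Proposition \ref{prop:upper}, and no other dice are, by Lemma \ref{lem:periodic} with $m=(p-1)k+1$. The counts follow from \eqref{eq:count}.
\end{proof}

We have not made the lower bound on $n$ explicit, and in the short intervals excluded by \eqref{eq:range} we determine $\delta(n)$ only up to a bounded error. If both players must choose from $\D_n^d$, the pure equilibrium is again unique for $d\le\delta(n)$. Our upper bound does not carry over to that game, because a periodic die need not pass the inspection itself. We leave the threshold for that game open.

\end{document}
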